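# Envelope Search: Reducing Exploration in RLHF to Next-Token Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploration lets reinforcement learning from human feedback (RLHF) find responses that the base model almost never produces. Xie et al. (2024) proved that this is statistically possible when the policy class contains the optimal KL-regularized policy and has small *coverability* $C$. Their algorithm, XPO, must globally minimize a non-convex sequence-level objective.

We show that the same assumptions make exploration computationally tractable. For language models, it reduces to ordinary maximum-likelihood training. We can simulate a demonstration from the unknown optimal policy using a number of comparisons that is nearly linear in $C$ and independent of response length, vocabulary size and base-model coverage. A polynomial reduction also holds for general, non-transitive preferences. With resets and real-valued weights in the likelihood, we obtain an oracle-efficient algorithm for arbitrary stochastic dynamics that needs no reward class or value class.

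Finally, we construct problems that XPO solves with $\mathrm{poly}(\log C,\log|\Pi|)$ comparisons, but on which every efficient algorithm built from token-level losses needs $\Omega(C)$.

## 1 Introduction

RLHF improves a language model by generating responses and learning which ones are preferred. If all responses come from the current model, a good response with tiny probability may never be evaluated. Xie et al. (2024) proved that online Direct Preference Optimization (DPO) can need exponentially many comparisons for this reason. Their remedy, XPO, adds an optimistic term to the DPO loss. Its sample complexity depends on the coverability of the policy class, which can be small even when the base model is poor.

Their motivating question concerned computation as well as data: does the structure of language modeling permit exploration that is both provable and implementable? XPO leaves this part open. Its guarantee assumes exact minimization of a non-convex loss that couples all tokens of two responses. Foster, Mhammedi and Rohatgi (2025) later gave efficient algorithms for linear softmax policies. To our knowledge, no algorithm for general classes has attained a coverability guarantee under XPO's assumptions using only token-level supervised learning.

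### 1.1 Contributions

We give such an algorithm, and we address two further directions posed by Xie et al.: general preferences and stochastic dynamics.

1. **Language models (Theorem 3.1).** RLHF reduces to maximum likelihood. For convex log-linear classes, the whole procedure runs in polynomial time.
2. **Stochastic dynamics (Theorem 3.2).** Given resets, polynomially many weighted likelihood fits suffice in every MDP. For language models, a variant needs only one comparison per prompt.
3. **A lower bound (Theorem 3.3).** Efficient token-level algorithms must pay linearly for coverability, even on problems that are statistically much easier.

> *Under the assumptions of XPO, a language model can explore using next-token prediction alone.*

**Technical highlights.** Three ideas drive the upper bounds.

1. The envelope $m(z)=\max_\pi\pi(z)$ of a prefix $z$ is a maximum-likelihood problem with one example. A branching process driven by $m$ covers every policy in the class, has expected width at most $C$, and yields importance weights with light tails.
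2. Under deterministic dynamics, those tails permit rejection sampling from the optimal policy using noisy comparisons.
3. Under stochastic dynamics, we optimize over mixtures of log-probabilities and reverse the sign of XPO's bonus. The resulting program is convex, and a random component of its solution is near-optimal.

### 1.2 Paper Organization

Section 2 gives the setting, Section 3 the algorithms and guarantees, and Section 4 a discussion. Related work and complete proofs are in the appendix.

**Notation.** We write $\sigma(t)=1/(1+e^{-t})$ and $D_H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. Divergences between policies refer to their trajectory laws. The notation $\widetilde O$ hides factors polylogarithmic in the displayed quantities.

## 2 Background

### 2.1 Reinforcement Learning from Human Feedback

Consider a layered MDP with countably many states, $A$ actions and horizon $H$. The initial state $s_1\sim\rho$ is the *prompt*. A trajectory $\tau$ has reward $r(\tau)=\sum_h r(s_h,a_h)\in[0,R]$.

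For a prefix $z=(s_1,a_1,\dots,s_h,a_h)$, let $\pi(z)=\prod_{l\le h}\pi(a_l\mid s_l)$. Let $P(z)$ be the product of its initial-state and transition probabilities. Policy $\pi$ then generates $z$ with probability $d^\pi(z)=P(z)\pi(z)$. In the *token-level MDP*, a state is the text so far and an action appends a token.

Fix a base policy $\pi_{\rm ref}$ with full support and parameters $\beta,\varepsilon\in(0,1]$. Define
$$g_\pi(\tau)=\beta\log\frac{\pi(\tau)}{\pi_{\rm ref}(\tau)},\qquad J_\beta(\pi)=\mathbb E_\pi[r-g_\pi].$$
Let $\pi^\star$ be the optimal policy, $V^\star$ its regularized value function, and $g^\star=g_{\pi^\star}$. The soft Bellman equation is
$$\beta\log\frac{\pi^\star(a\mid s)}{\pi_{\rm ref}(a\mid s)}=r(s,a)+\mathbb E[V^\star(s')\mid s,a]-V^\star(s).$$
Summing it shows that, for every history $u$ ending in a state,
$$\mathbb E_\nu[r(\tau)-g^\star(\tau)\mid u]\ \text{ is the same for every continuation policy }\nu. \tag{1}$$
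Consequently,
$$\mathrm{Reg}(\pi):=\beta\,\mathrm{KL}(\pi\,\|\,\pi^\star)=J_\beta(\pi^\star)-J_\beta(\pi).$$
Under deterministic transitions, (1) also gives $\pi^\star(\tau)\propto\pi_{\rm ref}(\tau)e^{r(\tau)/\beta}$ for each prompt.

### 2.2 Feedback and Resets

A *comparison* of two trajectories with the same prompt returns an independent preference. Unless stated otherwise, it follows the Bradley–Terry model, $\mathbb P(\tau\succ\tau')=\sigma(r(\tau)-r(\tau'))$. The learner may reuse prompts and repeat comparisons, except in Theorem 3.2(b).

The learner may also *reset* to a state it has reached and continue from there. In the token-level MDP, this just means reusing a prefix.

For *general preferences*, the function $\Psi(\tau,\tau')=\mathbb P(\tau\succ\tau')-\frac12$ is only assumed antisymmetric. We study this model under deterministic transitions. Write $\Psi(\tau,\nu)=\sum_{\tau'}\nu(\tau')\Psi(\tau,\tau')$. The target $\pi^\star$ is then the regularized Nash equilibrium (Munos et al., 2023), which satisfies
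$$\pi^\star(\tau)\propto\pi_{\rm ref}(\tau)e^{\Psi(\tau,\pi^\star)/\beta}$$
for each prompt. We continue to write $\mathrm{Reg}(\pi)=\beta\,\mathrm{KL}(\pi\|\pi^\star)$.

### 2.3 The Computational Model

Our algorithms access a policy class $\Pi$ by solving
$$\arg\max_{\pi\in\Pi}\sum_i c_i\log\pi(a_i\mid s_i) \tag{2}$$
and evaluating the returned policies.

- With all $c_i=1$, we call (2) the **likelihood oracle**. This is next-token prediction, and it is a convex problem for log-linear policies with a convex parameter set.
- With real $c_i$, we call it the **signed oracle**. It has the form of the usual policy-gradient surrogate.

Both objectives are sums over individual tokens. The DPO and XPO objectives are not.

## 3 Envelope Search

### 3.1 The Algorithms

Let $m(z)=\max_{\pi\in\Pi}\pi(z)$, with $m(\varnothing)=1$. One likelihood call computes $m(z)$. Extending a prefix cannot increase $m$.

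**Algorithm 1: Envelope search from a prompt $s_1$.**

1. A *run* starts from the empty prefix. For $h=1,\dots,H$, each surviving prefix $z$ of length $h-1$ draws one next state $s$, with $s=s_1$ when $h=1$. Each extension $zsa$ survives independently with probability $m(zsa)/m(z)$.
2. Perform $H$ independent runs. Put each surviving prefix of length $h$, from each run, into a list $Y_h$ independently with probability $1/H$.
3. Return $Y_1,\dots,Y_H$, keeping repetitions.

The search uses no feedback. The subsampling in Step 2 weakens the dependence between responses that share a prefix.

**Algorithm 2: Simulate and imitate (deterministic dynamics).**

1. For each of $n$ prompts, run several searches. Use comparisons to give each $\tau\in Y_H$ a score estimating a fixed multiple of $\pi_{\rm ref}(\tau)e^{r(\tau)/\beta}/m(\tau)$.
2. Select one response per prompt by rejection sampling with these scores (Appendix C.2).
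3. Return the maximum-likelihood fit to the selected responses.

Under stochastic dynamics, this reweighting would favor lucky transitions as well as good actions, so we need a different estimator. For a distribution $w$ on $\Pi$, put $g_w=\mathbb E_{\pi\sim w}g_\pi$.

**Algorithm 3: Convex fit (arbitrary dynamics).**

1. For $i=1,\dots,n$, draw a prompt and a trajectory $\tilde\tau_i\sim\pi_{\rm ref}$. Run Algorithm 1 and concatenate its lists into $Y^i$.
2. For each entry $z=ua$ of $Y^i$, draw $k$ independent pairs $(\tau_j,\tau'_j)$ continuing the history $u$. The first takes action $a$ and then follows $\pi_{\rm ref}$. The second follows $\pi_{\rm ref}$ throughout.
3. Write $\partial_z\varphi=\frac1k\sum_j[\varphi(\tau_j)-\varphi(\tau'_j)]$. Estimate $\partial_z r$ by $\hat r_z$, applying Lemma B.3 to each pair.
4. Use Frank–Wolfe to minimize
$$F(w)=\frac1n\sum_{i=1}^n\Big[-g_w(\tilde\tau_i)+\lambda\sum_{z\in Y^i}(\hat r_z-\partial_zg_w)^2\Big]. \tag{3}$$
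5. Return a policy $\hat\pi$ drawn from the solution $\hat w$.

**Motivation.** XPO's bonus lowers the likelihood of base-model samples. A mixture of disagreeing policies can lower its average log-likelihood everywhere, so that bonus is poorly suited to convex relaxation. In Algorithm 3 the search has already done the exploring, and the first term of (3) takes the opposite sign. The objective then controls
$$\mathbb E_{\pi^\star}[g^\star-g_w]=\beta\,\mathbb E_{\pi\sim w}\mathrm{KL}(\pi^\star\|\pi). \tag{4}$$
This quantity is linear in $w$, so drawing one component loses nothing in expectation.

### 3.2 Theoretical Guarantees

We use the assumptions of Xie et al. (2024, Theorem 3.1), writing $B$ for their $V_{\max}$.

**Assumption 3.1 (Realizability).** The class $\Pi$ is finite and contains $\pi^\star$.

**Assumption 3.2 (Bounded log-ratios).** For some $B\ge1$, we have $|g_\pi(\tau)|\le B$ for all $\pi\in\Pi$ and all trajectories $\tau$.

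**Definition 3.1 (Coverability).**
$$C=\inf_\mu\sup_{\pi\in\Pi,\,\tau}\frac{d^\pi(\tau)}{\mu(\tau)}=\sum_\tau\max_{\pi\in\Pi}d^\pi(\tau),$$
where $\mu$ ranges over distributions on trajectories. The infimum is attained at $\mu\propto\max_\pi d^\pi$.

Any known upper bound can replace $C$ below. Query counts in the upper bounds are expectations, and the remaining computation is polynomial in those counts and the problem parameters. Let $\Lambda$ denote a polynomial in $H,A,B,R,1/\beta,1/\varepsilon,\log C$ and $\log|\Pi|$.

**Theorem 3.1 (RLHF reduces to next-token prediction).** *Suppose Assumptions 3.1 and 3.2 hold and transitions are deterministic. Given resets, the following guarantees hold using only the likelihood oracle.*

*(a) Algorithm 2 returns $\hat\pi\in\Pi$ with $\mathbb E\,\mathrm{Reg}(\hat\pi)\le\varepsilon$ using*
$$\widetilde O\Big(\frac{e^RBC\log(2|\Pi|)}{\beta^2\varepsilon}\Big)\text{ comparisons and }\ \widetilde O\Big(\frac{H^2ABC\log(2|\Pi|)}{\varepsilon}\Big)\text{ oracle calls.}$$
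*Simulating one demonstration from $\pi^\star$ within total variation $\delta$ takes $\widetilde O(e^RC/\beta^2)\cdot\mathrm{polylog}(1/\delta)$ comparisons.*

*(b) Under general preferences, a variant achieves $\mathbb E\,\mathrm{Reg}(\hat\pi)\le\varepsilon$ with $C^2\Lambda$ comparisons and $C\Lambda$ oracle calls.*

**Theorem 3.2 (Stochastic dynamics and single comparisons).** *Suppose Assumptions 3.1 and 3.2 hold. Using the signed oracle, one can find $\hat\pi\in\Pi$ with $\mathbb E\,\mathrm{Reg}(\hat\pi)\le\varepsilon$ in each of the following settings.*

*(a) In any MDP with resets, Algorithm 3 uses $e^RC^2\Lambda$ comparisons and $C\Lambda$ oracle calls.*

*(b) In the token-level MDP, a variant uses one comparison on each of $e^{4R}C^2\Lambda$ fresh prompts, and $e^{4R}C^3\Lambda$ oracle calls.*

For the lower bound, define *average coverability* by
$$\bar C=\inf_\mu\max_{\pi\in\Pi}\mathbb E_\pi[d^\pi(\tau)/\mu(\tau)]\le C.$$
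A *token-level oracle* exactly minimizes $\sum_i\ell_i(\pi(\cdot\mid s_i))$ over $\Pi$, for arbitrary losses $\ell_i$. It subsumes both forms of (2).

**Theorem 3.3 (Efficient algorithms must pay for coverability).** *For all integers $H\ge5$ and $N\ge1$, there is a family of token-level instances satisfying Assumptions 3.1 and 3.2 with*
$$A=2,\quad R=1,\quad B=H,\quad \beta=\tfrac1{4H},\quad |\Pi|\le(N+1)^H,\quad C\le2^H,\quad \bar C\le8(H+1)^2,$$
*for which the following statements hold.*

*(a) Suppose an algorithm accesses $\Pi$ only through a token-level oracle, whose tie-breaking is part of the instance. If it makes at most $N/(32H)$ oracle calls and at most $2^H/64$ comparisons, its expected regret exceeds $1/2$ on some instance.*

*(b) XPO, with exact minimization, achieves expected regret $\varepsilon$ on every instance with $\mathrm{poly}(H,\log N,1/\varepsilon)$ comparisons.*

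**Statistical efficiency.** XPO's coverability bound is $\widetilde O((B+R)^2e^{4R}C\log|\Pi|/\varepsilon^2)$ comparisons. Theorem 3.1(a) keeps the near-linear dependence on $C\log|\Pi|$ and the independence of $H$ and $A$. It replaces $\varepsilon^{-2}$ by $\beta^{-2}\varepsilon^{-1}$. All our algorithms can also choose every comparison before seeing any outcome, so one batch of feedback suffices.

**Computational efficiency.** Let $\pi_\theta(a\mid s)\propto\pi_{\rm ref}(a\mid s)e^{\langle\theta,\phi(s,a)\rangle}$ with $\|\phi\|\le1$. Let $\theta$ range over a compact convex set of radius $D$ with efficient projection. Then Theorem 3.1 needs neither an oracle nor a finite class:

- Projected gradient ascent finds $\tilde\pi$ with $\tilde\pi(z)\ge\frac12\max_\pi\pi(z)$. We can use $m(z)=\min\{m(\text{parent of }z),2\tilde\pi(z)\}$, which still dominates every policy and at most doubles $C$.
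- Averaged projected stochastic gradient descent on $n$ exact demonstrations gives $\mathbb E\,\mathrm{KL}(\pi^\star\|\hat\pi)=O(HD/\sqrt n)$. Lemma B.2 converts this to regret.

The resulting algorithm runs in polynomial time, and its comparison bound has no explicit dependence on the feature dimension.

**Remark 3.1 (A nonlinear example).** Replace $\theta$ by $\psi(s_1)\in\mathbb R^d$, where $\psi$ ranges over any class of networks with output norm at most $D$. A $1/(2H)$-net of the ball gives $C\le e(1+4HD)^d$. For fixed $d$, this is polynomial however poorly the base model covers $\pi^\star$.

**Remark 3.2 (State-action coverage).** Suppose we can reset to draws from distributions $\mu_h$ with $d_h^{\pi^\star}(s,a)\le C'\mu_h(s,a)$, for an integer $C'$. Let $Y_h$ consist of $C'$ such draws. The weights $\omega=d_h^{\pi^\star}/(C'\mu_h)$ are at most one, and their sum has mean one and second moment at most two. The proof of Theorem 3.2(a) then applies with $C'$ in place of $C$. Thus state-action coverage of the single optimal policy is enough.

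### 3.3 Proof Sketch

Every upper bound rests on the following lemma.

**Lemma 3.1 (Central search lemma).** *Run Algorithm 1 from $s_1\sim\rho$. Fix $\pi\in\Pi$, and set $\omega(z)=\pi(z)/m(z)\le1$ and $W_h=\sum_{z\in Y_h}\omega(z)$. Then:*

1. *$\mathbb E\sum_{z\in Y_h}\omega(z)\varphi(z)=\mathbb E_\pi\varphi(s_1,a_1,\dots,s_h,a_h)$ for every bounded $\varphi$.*
2. *$\mathbb E|Y_h|\le C$, and the expected number of oracle calls is at most $H^2AC$.*
3. *$\mathbb EW_h^2\le3$, and $\mathbb EW_h^k\le(2k)^k$ for every integer $k\ge1$.*
4. *$\mathbb E[W_h|Y_h|]\le3C$.*

*Items 1 and 3 also hold conditionally on the prompt.*

We apply the lemma to $\pi=\pi^\star$. The weights are unknown to the learner, but under deterministic dynamics comparisons estimate them up to a common factor. Item 3 says that their sum rarely exceeds a logarithmic threshold, which makes rejection sampling efficient.

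Under stochastic dynamics, the weights appear only in the analysis. They express (4) through the residuals in (3). Since $\omega\le1$, the unweighted squared residuals control this expression. By (1), the residuals of $\pi^\star$ consist only of estimation error.

For the lower bound, we hide each layer of $\pi^\star$ among identically distributed decoys. The true components fit together across layers, but a token-level loss cannot test this.

## 4 Discussion

For language models, the assumptions behind XPO's main theorem permit efficient exploration by a change to decoding followed by supervised training. Theorem 3.3 marks the limit of this approach: under weaker exploration conditions, sequence-level optimization can be exponentially more powerful.

The results have several limitations. Our bounds depend polynomially on $1/\beta$, whereas XPO's do not. The signed oracle need not be convex, even for log-linear policies. Coverability itself can be exponential for expressive classes. Under unknown dynamics we use resets, which XPO avoids in the deterministic case. Whether token-level oracles suffice there without resets remains open.

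## References

- Aldous, Vazirani (1994). "Go with the winners" algorithms.
- Amortila, Foster, Krishnamurthy (2024). Scalable online exploration via coverability.
- Anthony, Tian, Barber (2017). Thinking fast and slow with deep learning and tree search.
- Beskos, Papaspiliopoulos, Roberts, Fearnhead (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes.
- Cen et al. (2024). Value-incentivized preference optimization.
- Chen, Jia, Rakhlin, Xie (2025). Outcome-based online reinforcement learning. arXiv:2505.20268.
- Dann et al. (2018). On oracle-efficient PAC RL with rich observations.
- de Farias, Van Roy (2003). The linear programming approach to approximate dynamic programming.
- Dughmi, Hartline, Kleinberg, Niazadeh (2017). Bernoulli factories and black-box reductions in mechanism design.
- Eldowa, Cesa-Bianchi, Metelli, Restelli (2024). Information capacity regret bounds for bandits with mediator feedback.
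- Foster, Block, Misra (2024). Is behavior cloning all you need?
- Foster, Kakade, Qian, Rakhlin (2021). The statistical complexity of interactive decision making.
- Foster, Mhammedi, Rohatgi (2025). Is a good foundation necessary for efficient reinforcement learning? arXiv:2503.07453.
- Jaggi (2013). Revisiting Frank–Wolfe.
- Jia, Li, Rakhlin, Sekhari, Srebro (2023). When is agnostic reinforcement learning statistically tractable?
- Kearns, Mansour, Ng (1999). Approximate planning in large POMDPs via reusable trajectories.
- Kim, Yun, Lee, Jun (2026). Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421.
- G. Li (2026). The sample complexity of policy learning with μ-resets. arXiv:2608.07772.
- K. Li et al. (2021). MURAL: Meta-learning uncertainty-aware rewards for outcome-driven reinforcement learning.
- Liu et al. (2024). Provably mitigating overoptimization in RLHF.
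- McMahan, Streeter (2009). Tighter bounds for multi-armed bandits with expert advice.
- Mhammedi, Foster, Rakhlin (2024). The power of resets in online reinforcement learning. arXiv:2404.15417.
- Munos et al. (2023). Nash learning from human feedback.
- Rajaraman et al. (2026). Learning to reason with curriculum I. arXiv:2603.18325.
- Shtarkov (1987). Universal sequential coding of single messages.
- Xie, Foster, Bai, Jiang, Kakade (2023). The role of coverage in online reinforcement learning.
- Xie, Foster, Krishnamurthy, Rosset, Awadallah, Rakhlin (2024). Exploratory preference optimization: Harnessing implicit Q\*-approximation for sample-efficient RLHF.
- Zhao, Ye, Xiong, Gu, Zhang (2025). Logarithmic regret for online KL-regularized reinforcement learning.

## Appendix A: Related Work

**Theoretical algorithms for RLHF.** The closest computational results are those of Foster, Mhammedi and Rohatgi (2025). Their sequence-level algorithm assumes linear softmax policies and has running time governed by base-model coverage. Their multi-turn algorithm handles stochastic MDPs with resets, assuming linear next-token logits and token-level coverage. We allow arbitrary classes and assume coverability, so neither result contains the other. Their coverage lower bound concerns sampling oracles and does not apply to likelihood maximization on prefixes.

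Chen et al. (2025) treat stochastic dynamics under state-action coverability, using reward and value classes, Bellman completeness and global optimism. Zhao et al. (2025) obtain fast rates under eluder conditions. Kim et al. (2026) study how coverage improves during on-policy preference learning. Rajaraman et al. (2026) reduce the cost of base-model coverage to a startup term for verifiable rewards.

**Envelopes and tree search.** The sum in Definition 3.1 is the cumulative reachability of Xie et al. (2023). It is also the normalizer of Shtarkov's (1987) normalized maximum likelihood distribution. Related quantities give regret bounds for algorithms that enumerate experts (McMahan and Streeter, 2009; Eldowa et al., 2024). K. Li et al. (2021) use normalized maximum likelihood for exploration empirically. Average coverability follows Amortila et al. (2024).

For deterministic policies, one run of Algorithm 1 is the trajectory tree of Kearns et al. (1999), restricted to the class as in Jia et al. (2023). Randomized branching is also classical (Aldous and Vazirani, 1994). Our contribution here is the oracle implementation for stochastic policies and the moment bounds that make it useful for learning.

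**Other ingredients.** Searching and then imitating is expert iteration (Anthony et al., 2017). Our maximum-likelihood analysis is standard; see Foster, Block and Misra (2024). The Poisson product estimator appears in Beskos et al. (2006), and Dughmi et al. (2017) sample exponential weights from coins. Adding a likelihood term to DPO to obtain pessimism is due to Liu et al. (2024) and Cen et al. (2024). Our relaxation resembles approximate linear programming (de Farias and Van Roy, 2003).

**Theoretical reinforcement learning.** Oracle efficiency in RL is studied by Dann et al. (2018). Estimating squared residuals with resets follows Mhammedi et al. (2024), whose efficient algorithm assumes value realizability and pushforward coverability. G. Li (2026) proves exponential lower bounds for realizable policy learning from an exploratory reset distribution. Remark 3.2 differs from that setting by using regularization and repeated visits to a state.

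## Appendix B: Technical Tools

**Lemma B.1.** *Let $X_1,\dots,X_n\in\mathbb R^J$ be i.i.d. with $\mathbb E\|X_1\|_\infty^2\le M^2$. Then*
$$\mathbb E\Big\|\frac1n\sum_iX_i-\mathbb EX_1\Big\|_\infty\le2M\sqrt{2\log(2J)/n}.$$

*Proof.* Symmetrization costs a factor of two. Conditionally on the data, each coordinate of the Rademacher sum is sub-Gaussian with variance proxy $\sum_i\|X_i\|_\infty^2$. Apply the sub-Gaussian maximal inequality and then Jensen's inequality. ∎

**Lemma B.2.** *Every $\pi\in\Pi$ satisfies $\mathrm{Reg}(\pi)\le4B\,D_H^2(\pi,\pi^\star)\le4B\,\mathrm{KL}(\pi^\star\|\pi)$.*

*Proof.* If distributions satisfy $p\le e^cq$, then $\mathrm{KL}(p\|q)\le(2+c)D_H^2(p,q)$ (Foster et al., 2021, Lemma A.10). Take $c=2B/\beta$ and use $\beta\le B$. The second inequality is the standard bound $D_H^2\le\mathrm{KL}$. ∎

**Lemma B.3.** *Let $0<\zeta\le1/e$ and $K=\lceil(1+e^R)\log(1/\zeta)\rceil$. From $K$ comparisons of $\tau$ and $\tau'$, one can form $\hat\Delta$ such that*
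$$|\hat\Delta|\le b:=1+\log K,\qquad |\mathbb E\hat\Delta-(r(\tau)-r(\tau'))|\le\zeta.$$

*Proof.* Let $y_1,\dots,y_K\in\{0,1\}$ be the outcomes, with mean $p$. Set
$$\hat\Delta=\sum_{j=1}^K\frac1j\Big(\prod_{i\le j}y_i-\prod_{i\le j}(1-y_i)\Big).$$
Its mean is the $K$th partial sum of
$$\sum_{j\ge1}\frac{p^j-(1-p)^j}{j}=\log\frac p{1-p}=r(\tau)-r(\tau').$$
Put $q=\max(p,1-p)$, so that $1-q\ge1/(1+e^R)$. The remainder is at most $q^K/(K(1-q))\le\zeta$. ∎

**Lemma B.4 (Jaggi, 2013).** *Let $F$ be convex and twice differentiable on a simplex. Suppose $t\mapsto F(w+t(w'-w))$ has second derivative at most $G$ on $[0,1]$, for all $w,w'$. After $T\ge1$ steps, Frank–Wolfe has error at most $2G/(T+2)$. Each step minimizes one linear function over the simplex.*

Our objectives depend on $w$ only through finitely many values $g_w(\tau)$. Each linear minimization is therefore one signed oracle call.

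## Appendix C: Proofs of the Upper Bounds

### C.1 Proof of Lemma 3.1

The survival probabilities telescope, so one run contains $z$ with probability $P(z)m(z)$. This is also the expected multiplicity of $z$ in $Y_h$, which proves item 1. Moreover,
$$P(z)m(z)=\max_\pi\sum_{\tau\text{ extending }z}d^\pi(\tau)\le\sum_{\tau\text{ extending }z}\max_\pi d^\pi(\tau).$$
Thus each layer of each run has expected size at most $C$. Expanding a prefix costs $A$ oracle calls, which proves item 2.

Given a surviving prefix $z$ and its next state $s$, the expected weight of its surviving children is
$$\sum_a\frac{m(zsa)}{m(z)}\cdot\frac{\pi(zsa)}{m(zsa)}=\omega(z).$$
By iteration, its descendants in any later layer have expected total weight $\omega(z)\le1$.

Fix the prompt, and index potential entries of $Y_h$ by their run and prefix. Condition on $j$ specified entries being present. This fixes their subsampling coins, together with the survival coins and transitions on their paths. All other randomness is unaffected. The conditional mean of $W_h$ has three parts.

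- The specified entries contribute at most $j$.
- Any other entry in their runs leaves the specified paths at one of at most $jH$ branching points. After subsampling, each point contributes at most $1/H$, for a total of at most $j$.
- Each remaining run contributes $1/H$, for a total of at most one.

The conditional mean is therefore at most $2j+1$. Expanding $W_h^j$ over tuples of entries gives $\mathbb EW_h^{j+1}\le(2j+1)\mathbb EW_h^j$. Since $\mathbb EW_h=1$, item 3 follows. Expanding $|Y_h|$ over single entries gives $\mathbb E[W_h|Y_h|]\le3\mathbb E|Y_h|$, which proves item 4. ∎

From now on, $\omega=\pi^\star/m$.

### C.2 Proof of Theorem 3.1(a)

**Scores.** Fix a prompt, an arbitrary response $\tau_0$, and $\delta\in(0,1/2)$. Apply Lemma B.3 with $\zeta=\beta\delta/16$. Choose an integer $k\ge2$ with $k=O(\log(1/\delta))$ and $4ek\,2^{1-k}\le\delta/4$. Put $\kappa=kb^2/\beta^2$.

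For a response $\tau$, draw $M\sim\mathrm{Poisson}(\kappa)$ and independent estimates $\hat\Delta_1,\dots,\hat\Delta_M$ for the pair $(\tau,\tau_0)$. Define
$$U(\tau)=\prod_{j=1}^M\Big(1+\frac{\hat\Delta_j}{\beta\kappa}\Big).$$
The variable $t=\hat\Delta_1/(\beta\kappa)$ satisfies $|kt|\le1$, so $U\ge0$ and $(1+t)^k\le1+kt+k^2t^2$. The Poisson generating function gives
$$\mathbb EU=e^{\mathbb E\hat\Delta_1/\beta},\qquad \mathbb EU^k=\exp\big(\kappa\,\mathbb E[(1+t)^k-1]\big)\le(e\,\mathbb EU)^k.$$
Write $\pi_{\rm ref}(\tau)\mathbb EU(\tau)=Z\tilde\pi(\tau)$, where $\tilde\pi$ is a distribution. The bias bound gives $|\log(\tilde\pi/\pi^\star)|\le2\zeta/\beta=\delta/8$. In particular, $\tilde\pi\le2\pi^\star$, and the two distributions are within total variation $\delta/8$.

A *trial* runs Algorithm 1 and independently gives each entry $\tau\in Y_H$ the score $S(\tau)=\pi_{\rm ref}(\tau)U(\tau)/m(\tau)$. Let $S$ be the sum of the scores. The copies of any fixed $\tau$ have expected total score $Z\tilde\pi(\tau)$, so $\mathbb ES=Z$. Applying Minkowski's inequality conditionally on $Y_H$, and then Lemma 3.1, gives
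$$\|S\|_k\le2eZ\|W_H\|_k\le4ekZ,\qquad \|S\|_2\le2e\sqrt3\,Z.$$

**Rejection sampling.** The median of means of $O(\log(1/\delta))$ trials gives $\hat Z\in[Z/2,2Z]$ with probability at least $1-\delta/4$. Condition on such a value, and set $\Gamma=16ek\hat Z$.

Now run fresh trials. When $S\le\Gamma$, a trial selects at most one entry, choosing $\tau$ with probability $S(\tau)/\Gamma$. Otherwise it selects nothing. Since $\Gamma\ge8ekZ$,
$$\mathbb E[S\,\mathbf 1\{S>\Gamma\}]\le\frac{\mathbb ES^k}{\Gamma^{k-1}}\le4ek\,2^{1-k}Z\le\frac{\delta Z}4.$$
A trial's selection law is thus a subprobability measure bounded by $(Z/\Gamma)\tilde\pi$, with mass at least $(1-\delta/4)Z/\Gamma$. Conditionally on selection, it is within total variation $\delta/4$ of $\tilde\pi$.

Since $Z/\Gamma\ge1/(32ek)$, a fixed number $O(k\log(1/\delta))$ of trials produces a selection with probability at least $1-\delta/4$. Return the first selection, or $\tau_0$ if there is none. Adding the four errors shows that the output is within total variation $\delta$ of $\pi^\star$.

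There are $O(\log^2(1/\delta))$ trials. Averaged over the prompt, each uses at most $C\kappa K$ comparisons and $H^2AC$ oracle calls in expectation.

**Imitation.** Consider $n$ exact demonstrations. Markov's inequality applied to the square root of the likelihood ratio shows that a fixed $\pi$ fits at least as well as $\pi^\star$ with probability at most $\exp(-nD_H^2(\pi,\pi^\star)/2)$. A union bound and integration give
$$\mathbb ED_H^2(\hat\pi,\pi^\star)\le2(1+\log|\Pi|)/n.$$
The simulated sample can be coupled to an exact one with failure probability at most $n\delta$. Lemma B.2 and $D_H^2\le2$ now give
$$\mathbb E\,\mathrm{Reg}(\hat\pi)\le\frac{8B(1+\log|\Pi|)}n+8Bn\delta. \tag{5}$$
Take $n=\lceil16B(1+\log|\Pi|)/\varepsilon\rceil$ and $\delta=\varepsilon/(16Bn)$. ∎

### C.3 Proof of Theorem 3.1(b)

By (5), it suffices to simulate a prompt and demonstration within total variation $O(\delta)$, at cost polynomial in $1/\delta$.

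For a prompt, concatenate the lists $Y_H$ from $k$ independent searches into $L$. Compare each distinct pair of responses $k$ times, obtaining an antisymmetric estimate $\hat\Psi$. Sample from the distribution $p$ on entries of $L$ satisfying
$$p(\tau)\propto\frac{\pi_{\rm ref}(\tau)}{m(\tau)}e^{\hat\Psi(\tau,p)/\beta}.$$
This is the equilibrium of an entropy-regularized matrix game. It can be computed to $\ell_1$ accuracy $\delta$ in polynomial time by convex–concave optimization. If $L$ is empty, let $p$ be any response distribution.

Let $\nu$ give mass $\omega(\tau)/k$ to each entry, and let $|\nu|$ be its total mass. As a measure on responses, $\mathbb E\nu=\pi^\star$. Lemma 3.1 also gives $\mathbb E|1-|\nu||\le\sqrt{2/k}$.

For nonempty $L$, put $q=\nu/|\nu|$. The equilibrium equation gives
$$q(\tau)\propto\frac{\pi_{\rm ref}(\tau)}{m(\tau)}e^{\Psi(\tau,\pi^\star)/\beta}.$$
By Pinsker's inequality and the antisymmetry of $\hat\Psi$,
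$$\beta\|p-q\|_1^2\le\beta\langle p-q,\log p-\log q\rangle=\langle p-q,\hat\Psi(\cdot,q)-\Psi(\cdot,\pi^\star)\rangle.$$
Since $\|q-\nu\|_1=|1-|\nu||$, it follows that
$$\beta\|p-q\|_1\le\max_{L\times L}|\hat\Psi-\Psi|+|1-|\nu||+\max_\tau|\Psi(\tau,\nu)-\Psi(\tau,\pi^\star)|.$$
There are at most $A^H$ responses. By Lemma B.1 and $\mathbb EW_H^2\le3$, the right side has expectation $O(\sqrt{H\log(2A)/k})$. For empty $L$, we have $\|p-\nu\|_1=|1-|\nu||$. Therefore
$$\|\mathbb Ep-\pi^\star\|_1\le\mathbb E\|p-\nu\|_1=O\big(\beta^{-1}\sqrt{H\log(2A)/k}\big).$$

Take $k=\lceil H\log(2A)/(\beta\delta)^2\rceil$. If $|L|>kC/\delta$, skip the comparisons and return any response. By Markov's inequality, this has probability at most $\delta$. Each demonstration then costs at most $k^3C^2/\delta^2$ comparisons and $kH^2AC$ expected oracle calls. ∎

### C.4 Proof of Theorem 3.2(a)

Set
$$\xi=\frac{\beta\varepsilon}{16B},\quad \lambda=\frac H{2\xi},\quad \zeta^2=\frac{\xi}{4\lambda HC},\quad k=\Big\lceil\frac{(b+2B)^2}{\zeta^2}\Big\rceil,\quad n=\Big\lceil\frac{648B^2H^2\log(2|\Pi|)}{\xi^2}\Big\rceil,$$
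with $b$ from Lemma B.3. Minimize (3) to accuracy $\xi$. Let $w^\star$ be the point mass at $\pi^\star$. Write $e_w(z)=\hat r_z-\partial_zg_w$ and $e_\star=e_{w^\star}$.

**The optimal policy has small residuals.** By (1), $\mathbb E[\partial_z(r-g^\star)\mid z]=0$. Thus $e_\star(z)$ averages $k$ independent variables bounded by $b+2B$, each with mean at most $\zeta$ in absolute value. Hence
$$\mathbb E[e_\star(z)^2\mid z]\le2\zeta^2. \tag{6}$$

**An unbiased estimate of (4).** Let $\nu_h$ follow $\pi^\star$ for $h$ steps and then follow $\pi_{\rm ref}$. For bounded $\varphi$, Lemma 3.1 gives
$$\mathbb E\sum_{z\in Y_h}\omega(z)\partial_z\varphi=\mathbb E_{\nu_h}\varphi-\mathbb E_{\nu_{h-1}}\varphi.$$
Define
$$X_i(w)=(g^\star-g_w)(\tilde\tau_i)+\sum_{z\in Y^i}\omega(z)\partial_z(g^\star-g_w).$$
Summing over $h$ and using (4) shows that, for fixed $w$,
$$\mathbb EX_i(w)=\mathcal K(w):=\beta\,\mathbb E_{\pi\sim w}\mathrm{KL}(\pi^\star\|\pi).$$
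Also $\sup_w|X_i(w)|\le2B+4B\sum_hW_h$, whose $L_2$ norm is at most $9BH$. Both $X_i$ and $\mathcal K$ are affine in $w$. Applying Lemma B.1 to the vertices of the simplex gives
$$\mathbb E\sup_w\Big|\frac1n\sum_iX_i(w)-\mathcal K(w)\Big|\le\xi. \tag{7}$$

**The objective controls this estimate.** We have $\partial_z(g^\star-g_w)=e_w(z)-e_\star(z)$. Since $0\le\omega\le1$, the AM–GM inequality gives
$$\omega(e_w-e_\star)\le\lambda e_w^2+\lambda e_\star^2+\frac\omega{2\lambda}.$$
Therefore, simultaneously for all $w$,
$$\frac1n\sum_iX_i(w)\le F(w)-F(w^\star)+\frac1n\sum_i\sum_{z\in Y^i}\Big(2\lambda e_\star(z)^2+\frac{\omega(z)}{2\lambda}\Big).$$
Take $w=\hat w$. By (6), (7) and Lemma 3.1,
$$\mathbb E\,\mathcal K(\hat w)\le\xi+\xi+4\lambda HC\zeta^2+\frac H{2\lambda}=4\xi.$$
Lemma B.2 yields $\mathbb E\,\mathrm{Reg}(\hat\pi)\le16B\xi/\beta=\varepsilon$.

**Cost.** Lemma B.4 applies with $G=32\lambda B^2n^{-1}\sum_i|Y^i|$, and $\mathbb EG\le32\lambda B^2HC$. Search and optimization together use $nH^2AC+O(\lambda B^2HC/\xi)\le C\Lambda$ expected oracle calls. The expected number of comparisons is at most $nHCkK\le e^RC^2\Lambda$. ∎

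### C.5 Proof of Theorem 3.2(b)

For each prompt, run Algorithm 1 and choose $\tau$ uniformly from $Y_H$. Choose any response if the list is empty. Compare $\tau$ once with an independent $\tilde\tau\sim\pi_{\rm ref}$, and call the winner and loser $\tau^+$ and $\tau^-$. Minimize the convex objective
$$F(w)=\frac1n\sum_i\Big[-g_w(\tilde\tau_i)-\lambda\log\sigma\big(g_w(\tau_i^+)-g_w(\tau_i^-)\big)\Big]$$
to accuracy $\xi=\beta\varepsilon/(16B)$, and return $\hat\pi\sim\hat w$. Write $\bar F=\mathbb EF$.

Let $I=|Y_H|\omega(\tau)$ and $\delta_w=(g^\star-g_w)(\tau)-(g^\star-g_w)(\tilde\tau)$. Lemma 3.1 gives $\mathbb E[I\mid s_1]=1$, $\mathbb EI^2\le\mathbb E[W_H|Y_H|]\le3C$, and
$$\mathcal K(w)=\mathbb E_{\pi_{\rm ref}}[g^\star-g_w]+\mathbb E[I\delta_w].$$

Let $\Delta=r(\tau)-r(\tilde\tau)=g^\star(\tau)-g^\star(\tilde\tau)$. By Pinsker's inequality, the conditional excess logistic loss is at least $2(\sigma(\Delta)-\sigma(\Delta-\delta_w))^2$. We have $|\Delta|\le R$, $|\delta_w|\le4B$, and $\sigma'\ge e^{-R-1}/4$ on $[-R-1,R+1]$. The excess loss is therefore at least $c\,\delta_w^2$, where $c=e^{-2R-2}/(128B^2)$.

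Set $\lambda=3C/(4c\xi)$. The inequality $I\delta_w\le\lambda c\,\delta_w^2+I^2/(4\lambda c)$ gives
$$\mathcal K(w)\le\bar F(w)-\bar F(w^\star)+\xi.$$
The logistic loss is 1-Lipschitz and its argument is linear in $w$. Symmetrization, contraction and the sub-Gaussian maximal inequality give
$$\mathbb E\sup_w(\bar F-F)(w)\le2(1+2\lambda)B\sqrt{2\log(2|\Pi|)/n}.$$
This is at most $\xi$ for some $n\le e^{4R}C^2\Lambda$. Hence $\mathbb E\,\mathcal K(\hat w)\le3\xi$, and Lemma B.2 gives the regret bound. Search uses at most $nH^2AC$ expected oracle calls, and Lemma B.4 applies with $G=4\lambda B^2$. ∎

## Appendix D: Proof of Theorem 3.3

**Construction.** Let prompts be uniform on a large finite set $\mathcal X$, and let $\pi_{\rm ref}$ be uniform on binary tokens. A map $y:\mathcal X\to\{0,1\}^H$ defines the reward $\mathbf 1\{\tau=y(x)\}$.

Let $\pi_h^y$ be layer $h$ of the optimal policy for this reward. It is uniform unless the current prefix is $y_{<h}(x)$. At that prefix, it departs from $y_h(x)$ with probability
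$$\frac{2^{H-h}}{e^{1/\beta}+2^{H-h+1}-1}\in\Big[\tfrac12e^{-1/\beta},\tfrac12\Big].$$

Draw independent uniformly random maps $y^\star$ and $y^{h,i}$, for $h\le H$ and $i\le N$. Use the reward defined by $y^\star$ and the class
$$\Pi=\prod_{h=1}^H\big\{\pi_h^{y^\star},\pi_h^{y^{h,1}},\dots,\pi_h^{y^{h,N}}\big\}.$$
This class is realizable. Each token contributes at most one to $|g_\pi|$, so $B=H$ is valid. Each prompt has $2^H$ responses, so $C\le2^H$.

**Average coverability.** Let $\mu(\cdot\mid x)$ choose $\ell$ uniformly from $\{0,\dots,H\}$, copy $\ell$ tokens of $y^\star(x)$, and continue uniformly. If the longest common prefix of $\tau$ and $y^\star(x)$ has length $\ell$, then $\mu(\tau\mid x)\ge2^{-(H-\ell)}/(H+1)$.

Fix a choice of component indices defining $\pi$, and condition on $y^\star$. At a layer $h>\ell$, a true component gives the token of $\tau$ probability at most $1/2$. A decoy's prefix matches that of $\tau$ with probability $2^{1-h}$, so its expected squared token probability is at most $(1+2^{1-h})/4$. Independence across layers gives $\mathbb E\pi(\tau)^2\le e^2\,4^{-(H-\ell)}$.

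At most $2^{H-\ell}$ responses have a given value of $\ell$. Thus
$$\mathbb E\sum_\tau\frac{\pi(\tau)^2}{\mu(\tau\mid x)}\le e^2(H+1)^2.$$
These sums are bounded and i.i.d. across prompts, and there are finitely many index choices. Since $e^2<8$, for large enough $|\mathcal X|$ the event $\bar C\le8(H+1)^2$ has probability at least $1/2$. Our family consists of the instances in this event.

**Part (a).** We first work with the unconditioned random instance. Give all components independent continuous priorities. Because $\Pi$ is a product, the oracle minimizes separately at each layer, and we let it break ties by priority. Suppose the algorithm makes at most $T$ oracle calls and $T'$ comparisons.

Define a *null run* in which all true components are removed and all comparisons are fair coins. This run is independent of $y^\star$. Its output has expected reward $2^{-H}$, and it submits a rewarded response for comparison with probability at most $2T'2^{-H}$.

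Fix $h$. Define a *hybrid run* that restores only the true component at layer $h$, still answering comparisons with fair coins. In this run, the $N+1$ components of that layer, with their priorities, are exchangeable and independent of all other inputs. The oracle returns at most $T$ of them. It therefore returns the true one with probability at most $T/(N+1)$.

The hybrid and null runs agree until the true component is first returned. Hence $T/(N+1)$ also bounds the probability that this component would win some call of the null run.

The real run can be coupled to the null run until a true component wins a call or a rewarded response is compared. Its output therefore has expected reward at most
$$2^{-H}+2T'2^{-H}+\frac{HT}{N+1}\le\frac3{32}.$$
Conditioning on our family raises this bound to at most $3/16$. The policy that always writes $y^\star(x)$ has regularized value $1-\beta H\log2>3/4$. Regularized value never exceeds expected reward, so some instance has expected regret greater than $1/2$.

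**Part (b).** For a sequence $\pi_1,\dots,\pi_T\in\Pi$, let $\mathbb E_i$ draw $\tau\sim\pi_i$ and $\tilde\tau\sim\pi_{\rm ref}$ from a common prompt. Put
$$\delta_t=(g_{\pi_t}-r)(\tau)-(g_{\pi_t}-r)(\tilde\tau),\qquad D_t=\sum_{i<t}\mathbb E_i\delta_t^2.$$
Then $|\delta_t|\le4B$. Xie et al. (2024, Theorem 3.1′) prove that suitably tuned XPO, with probability $1-\delta$, has regret
$$O\Big((B+R)e^{2R}\sqrt{\mathrm{SEC}\cdot\log(|\Pi|T/\delta)\log(T)/T}\Big),\qquad \mathrm{SEC}=\sup_{\pi_1,\dots,\pi_T}\sum_t\frac{(\mathbb E_t\delta_t)^2}{B^2\vee D_t}.$$

Let $\mu$ attain $\bar C$. For $M\ge1$, set $p_t=\min(d^{\pi_t},M\mu)$ and $q_t=M\mu+\sum_{i<t}p_i$. By Markov's inequality, the truncation removes mass at most $\bar C/M$. Cauchy–Schwarz gives
$$(\mathbb E_t\delta_t)^2\le2(16MB^2+D_t)\sum_\tau\frac{p_t(\tau)^2}{q_t(\tau)}+\frac{32B^2\bar C^2}{M^2}.$$
Since $p_t\le M\mu\le q_t$, we have $p_t/q_t\le2\log(q_{t+1}/q_t)$. It follows that $\sum_{t,\tau}p_t^2/q_t\le2M\log(1+T)$, and therefore
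$$\mathrm{SEC}\le68M^2\log(1+T)+32T\bar C^2/M^2.$$
Taking $M^2=\bar C\sqrt T$ gives $\mathrm{SEC}=O(H^2\sqrt T\log(1+T))$. Regret is always at most $2B$, so we may take $\delta=\varepsilon/(4B)$. XPO then has expected regret at most $\varepsilon$ after $\mathrm{poly}(H,\log N,1/\varepsilon)$ comparisons. ∎
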